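# The Limits of Partitioned Cross-Validation for Divide-and-Conquer Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned cross-validation splits a sample of size $n$ into groups and averages their rescaled cross-validation bandwidths. Bhattacharya and Hart (2016) obtained the relative rate $n^{-1/6}$ for this method. We find the best rate that *any* function of the group bandwidths can achieve, for the Gaussian kernel and one partition chosen independently of the data. If the groups have a common size of at least $n^\epsilon$, for some fixed $\epsilon>0$, no rule improves on $n^{-1/4}$ in the minimax sense, however smooth the densities are. A mean of fourth powers attains this rate under three square integrable derivatives. If the group sizes are arbitrary, the minimax rate over a Sobolev class of order $s\ge 9/4$ is exactly $n^{-(s-2)/(2s-2)}$. Unequal sizes therefore break the $n^{-1/4}$ barrier when $s>3$, but never reach the root-$n$ rate.

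## 1 Introduction

When a data set is too large for one machine, a common remedy is to split it, analyze the pieces separately and combine a few summaries. Such divide-and-conquer schemes can retain optimal rates in nonparametric problems if their smoothing parameters are well chosen (Zhang, Duchi and Wainwright, 2015). Those parameters must then be chosen from summaries too, and one would like to know how much the summaries can tell us.

We study this question for the bandwidth of a kernel density estimator. The cross-validation (CV) bandwidth has relative error of order $n^{-1/10}$ (Hall and Marron, 1987). Marron (1987) proposed partitioning the data to reduce this error, and Hall and Robinson (2009) proposed bagging. In the partitioned cross-validation (PCV) of Bhattacharya and Hart (2016), each group reports only its CV bandwidth. They identified a bias that Marron's analysis omits, and arrived at the rate $n^{-1/6}$ for one partition and $n^{-2/11}$ for many. Barreiro-Ures et al. (2021) developed the corresponding theory for bagging. Wang and Lindsay (2015) extrapolated across subsample sizes, and Savchuk, Hart and Sheather (2010) reached $n^{-1/4}$ by cross-validating with a different kernel.

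Each of these papers analyzes particular formulas. The lower bounds of Hall and Marron (1991) and Fan and Marron (1992) concern selectors that see all the data, for which the rate $n^{-1/2}$ is possible. Lower bounds for distributed estimation, such as those of Cai and Wei (2022), limit the number of bits sent, and so do not apply to unrounded bandwidths. We know of no earlier bound on the information in the group bandwidths themselves.

We give two such bounds for the Gaussian kernel and a single data-independent partition, and show that both are sharp. The first says that equal groups of polynomial size cannot beat $n^{-1/4}$. Its proof constructs two smooth densities with different optimal bandwidths, under which the laws of a group's CV bandwidth agree to any prescribed polynomial order. The second allows arbitrary group sizes and gives the rate $n^{-(s-2)/(2s-2)}$ for smoothness $s\ge9/4$.

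## 2 Methodology

### 2.1 Selectors based on group bandwidths

Let $X_1,\dots,X_n$ be a random sample from a density $f$. The kernel $K$ is always the standard normal density $\phi$. Write $R(g)=\int g^2$, $g_b(x)=g(x/b)/b$ and $\tilde g(u)=\int e^{iux}g(x)\,dx$. The target is the bandwidth $h_{n,0}$ that minimizes mean integrated squared error (MISE). It satisfies
$$h_{n,0}\sim Dn^{-1/5},\qquad D=\{R(K)/R(f'')\}^{1/5}.$$
For a group of size $m\ge2$, the leave-one-out criterion is
$$CV(b)=\frac{R(K)}{mb}+\frac1{m(m-1)}\sum_{i\ne j}\Gamma_b(X_i-X_j),\qquad \Gamma=(1-m^{-1})K*K-2K.$$
With probability one it tends to $+\infty$ as $b\to0$, and to zero from below as $b\to\infty$. Let $\hat b$ be its largest global minimizer. This statistic is scale equivariant, and is unchanged by translating or reflecting the data.

A **group selector** is defined as follows.

- Fix sizes $m_1,\dots,m_p\ge2$ with sum at most $n$, and form disjoint groups of these sizes independently of the data.
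- Compute the CV bandwidths $\hat b_1,\dots,\hat b_p$.
- Report any measurable function $\hat h$ of $(\hat b_1,\dots,\hat b_p)$.

PCV is a group selector. So are the weighted version of Bhattacharya and Hart, the median, and any bias correction estimated from the $\hat b_j$.

Fix $s\ge9/4$, and let $\mathcal F_s$ consist of the densities with
$$\int(1+u^2)^s|\tilde f(u)|^2du\le B,\qquad R(f'')\ge1/B.$$
Here $B$ is large enough that $\phi$ satisfies both inequalities strictly. Selectors may depend on $n$, $s$ and $B$.

### 2.2 Equal group sizes

The center of the distribution of $\hat b$ mixes $R(f'')$ with a multiple of $m^{-2/5}R(f''')$. Given many replicates, one might hope to separate the two by using the shape of the distribution. Our first result rules this out.

**Theorem 1.** *Let $s\ge9/4$ and $\epsilon>0$. There is $c>0$ such that, for all large $n$, every group selector whose groups have a common size $m\ge n^\epsilon$ satisfies*
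$$\sup_{f\in\mathcal F_s}P_f\left\{\left|\frac{\hat h}{h_{n,0}}-1\right|\ge c\,\big(m^{-2/5}+m^{2/5}n^{-1/2}\big)\right\}\ge\frac14 .$$
*The supremum may be restricted to normal densities together with a finite-dimensional family of infinitely differentiable densities that does not depend on $n$.*

The two terms have product $n^{-1/2}$, so their sum is at least $2n^{-1/4}$. The obstruction is that the $k$th cumulant of the derivative of $CV$ is governed by $\int f^k$. Each feature of the shape thus has its own nuisance parameter, which can be adjusted to hide a change in $R(f''')$.

### 2.3 Unequal group sizes

Bhattacharya and Hart treat unequal sizes as something that circumstances may impose. Unequal sizes can also be useful, since they weight $R(f'')$ and $R(f''')$ differently. The next result limits what they can achieve.

**Theorem 2.** *Let $s\ge9/4$. There are $c>0$ and densities $f_n\in\mathcal F_s$ such that, for all large $n$, every group selector satisfies*
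$$\max_{f\in\{\phi,f_n\}}P_f\left\{\left|\frac{\hat h}{h_{n,0}}-1\right|\ge c\,n^{-(s-2)/(2s-2)}\right\}\ge\frac14 .$$

One pair of densities defeats every choice of sizes, including mixtures of very small and very large groups. For comparison, the classical exponent for selectors that see all the data is $\min\{1/2,\,4(s-2)/(4s+1)\}$, over similar smoothness classes (Bickel and Ritov, 1988; Hall and Marron, 1991). That exponent is strictly larger for every $s>9/4$.

### 2.4 Attaining the bounds

For equal groups it suffices to replace the arithmetic mean in PCV by
$$\hat h_Q=\Big(\frac mn\Big)^{1/5}\Big(\frac1p\sum_{j=1}^p\hat b_j^{\,4}\Big)^{1/4},\qquad p=\lfloor n/m\rfloor .$$
For unequal groups we use Richardson extrapolation, in the spirit of Wang and Lindsay (2015).

**Theorem 3.** *Let $s\ge9/4$ and $s'=\min(s,3)$. The following hold uniformly over $\mathcal F_s$.*

*(i) If $m=\lceil n^{5/(4s'-4)}\rceil$, then $\hat h_Q/h_{n,0}-1=O_P(n^{-(s'-2)/(2s'-2)})$.*

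*(ii) Some group selector with a bounded number of distinct sizes has relative error $O_P(n^{-(s-2)/(2s-2)})$.*

*(iii) Some group selector whose groups all have size two has relative error $O_P(n^{-\min\{2/5,\,(2s-4)/(4s+1)\}})$.*

Theorems 1–3 give the following exact minimax exponents, for any fixed $0<\epsilon\le5/8$.

| Group sizes | $9/4\le s\le3$ | $s>3$ |
|---|---|---|
| Equal and at least $n^\epsilon$ | $(s-2)/(2s-2)$ | $1/4$ |
| Arbitrary | $(s-2)/(2s-2)$ | $(s-2)/(2s-2)$ |

Thus the PCV rate $n^{-1/6}$ is the best possible at $s=5/2$, and can be improved for every larger $s$. Part (iii) beats $n^{-1/4}$ when $s>17/4$, so the restriction on $m$ in Theorem 1 cannot be removed. At that smoothness, groups of two do better than equal groups of any polynomial size.

## 3 Concluding remarks

The bias that limits PCV to $n^{-1/6}$ comes from the choice of average. The barrier at $n^{-1/4}$ comes from the information in the bandwidths, and for groups of polynomial size it can be crossed only by varying the sizes.

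These results concern rates, and the proofs do not give useful constants. They do not cover permuted PCV, whose groups overlap, or partitions that depend on the data. For $s>3$, we have not determined the best rate for equal groups whose size grows more slowly than every power of $n$.

## 4 Appendix A

We first set up notation for one group of size $m$. Put
$$h=m^{-1/5},\quad \sigma=h^{1/2},\quad b=he^t,\quad T=\log(\hat b/h),\quad t_f=\log D.$$
A quantity is *negligible* if it is $O(m^{-A})$ for every $A$, and an event is negligible if its probability is. Bounds hold for large $m$, uniformly over the densities under discussion and over bounded $t$. The positive constants $c,C$ may depend on fixed orders of moments and derivatives. The lemmas are proved in Appendix B.

The scaled derivative of the criterion is
$$F(t)=h^{-4}\frac{d}{dt}CV(he^t)=-R(K)e^{-t}+\sum_{i\ne j}g(X_i,X_j),\qquad g(x,y)=\frac{h^{-4}V_b(x-y)}{m(m-1)},$$
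where
$$\tilde V(u)=2u^2\{e^{-u^2/2}-(1-m^{-1})e^{-u^2}\}=u^4-\tfrac34u^6+O(u^8+u^2/m).$$
Note that $\tilde V\ge0$. Differentiation in $t$ replaces $\tilde V(u)$ by $u\tilde V'(u)$. All kernels so obtained are even, and are second derivatives of Schwartz functions. They satisfy
$$|\tilde V(u)|\le C\min(u^2,\,u^4+u^2/m),\qquad \|(V_b*\varphi)^{(j)}\|_\infty\le Ch^{l-j}\|\varphi^{(l)}\|_\infty\quad(l=0,1,2).\tag{1}$$

Let $\mu=EF$ and $\mu_0(t)=R(f'')e^{4t}-R(K)e^{-t}$. The function $\mu_0$ has positive derivative and vanishes at $t_f$. Parseval's identity gives
$$\mu=\mu_0+O(h^{\min(2s-4,2)}),\qquad \mu=\mu_0-\tfrac34h^2R(f''')e^{6t}+O(h^3),\tag{2}$$
the second formula requiring a bound on $R(f^{(4)})$. Both may be differentiated in $t$.

**Lemma 4.1.** *There is a compact interval $J$, containing $[t_f-1,t_f+1]$ for all $f\in\mathcal F_s$, with the following properties. For all $j$ and $q$, $\|\sup_J|\partial_t^j(F-\mu)|\|_q\le C\sigma$. Outside a negligible event, $c\le F'\le C$ on $J$ and $T$ is the zero of $F$ in $J$. Also, $\log(h_{m,0}/h)$ is the zero of $\mu$ in $J$.*

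Taking $m=n$ in (2) yields
$$\frac{h_{n,0}}{Dn^{-1/5}}=1+O(n^{-\min(2s-4,2)/5}),\qquad \frac{h_{n,0}}{Dn^{-1/5}}=1+\frac{3D^7R(f''')}{20R(K)}n^{-2/5}+O(n^{-3/5}),\tag{3}$$
with the same proviso on the second formula.

The lower bounds use the integration by parts of Malliavin calculus. Write $X_i=Q(\xi_i)$, where $\xi$ is standard normal in $\mathbb R^m$. For a smooth function $G$ of $\xi$, write $G=O_k(r)$ if
$$\big\|\,|\nabla^jG|\,\big\|_q\le C_q\,rh^{-j}\qquad(0\le j\le k,\ q<\infty),$$
where $|\cdot|$ is the Euclidean norm of an array. Such bounds multiply under products. For a process indexed by $t\in J$, we require the bound for every $t$-derivative. Since $\sup_J|G|\le C\int_J(|G|+|G'|)$, suprema over $t$ may then be taken inside the norms.

**Lemma 4.2.** *(a) Let $G(x,y)$ be symmetric, and put $G_1(x)=EG(x,\xi_1)$. Suppose that, for $i+j\le k$,*
$$|\partial_x^i\partial_y^jG|\le\lambda h^{-i-j}(1+|x-y|/h)^{-2},\qquad |G_1^{(j)}|\le\nu h^{-j}.$$
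*Then $S=\sum_{i\ne j}G(\xi_i,\xi_j)$ satisfies $S-ES=O_k(\lambda m\sigma+\nu m^{3/2})$.*

*(b) Suppose that $f\in\mathcal F_s$, $\|f''\|_\infty\le C$, $1/2\le Q'\le2$, and $|Q^{(j)}|\le C$ for $2\le j\le k+1$. We allow $Q$ to depend smoothly on a parameter $\theta$, and assume that each of its partial derivatives is bounded by a power of $m$. Then $F-\mu=O_{k+1}(\sigma)$. There is a smooth function $\chi(\xi,\theta)\in[0,1]$, with each derivative bounded by a power of $m$, that is locally equal to one outside a negligible event. Near its support, $F'\ge c$ on $J$ and $F$ has a zero $T^*$ in $J$. On its support, $T^*=O_{k+1}(1)$.*

*(c) In the setting of (b), let $Z$ be $T^*$ or $F(t)$. Let $G=O_k(r)$ vanish off the support of $\chi$, and let $j\le k$. There is $H$, vanishing off that support, such that $\|H\|_2\le Cr\sigma^{-j}$ and*
$$E\{G\psi^{(j)}(Z)\}=E\{H\psi(Z)\}$$
*for all smooth bounded $\psi$ with bounded derivatives.*

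By Lemma 4.1, $T^*=T$ outside a negligible event.

**Lemma 4.3.** *Let $\{P_\theta\}$ be laws on the line, and put $N(\psi)=\sup_\theta(\int\psi^2dP_\theta)^{1/2}$. Suppose that*
$$\Big|\int\psi\,d(P_\theta-P_0)\Big|\le\eta N(\psi)+\eta^2$$
*for all $\theta$ and all smooth $\psi$ with bounded derivatives and $|\psi|\le1$. Then the squared Hellinger distance between $P_\theta$ and $P_0$ is at most $6\eta^2$.*

Both lower bounds conclude with Le Cam's two-point argument. Suppose two densities give laws of $(\hat b_1,\dots,\hat b_p)$ within total variation distance $1/2$, and values of $\log h_{n,0}$ at least $d\le1$ apart. Then under one of them the relative error is at least $d/4$ with probability at least $1/4$. The condition on the laws holds if the squared Hellinger distances for the groups have a small enough sum.

### Proof of Theorem 1

*Step 1: the case $m\ge n^{5/8}$.* Here the second term in the bound dominates. Let $P_\theta$ be the law of $T$ under $N(0,e^{2\theta})$, for $0\le\theta\le\theta_1=c_0m^{2/5}n^{-1/2}$. By equivariance, this is the law of $T+\theta$ under $\phi$. Lemma 4.2(c) gives
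$$\frac d{d\theta}E\{\chi\psi(T^*+\theta)\}=E\{H\psi(T^*+\theta)\},\qquad \|H\|_2\le C/\sigma .$$
So Lemma 4.3 applies with $\eta=C\theta_1/\sigma$, since negligible terms are smaller than $\eta^2$. The squared Hellinger distances sum to at most $Cp\theta_1^2/h\le Cc_0^2$. The two values of $\log h_{n,0}$ differ by $\theta_1$. Taking $c_0$ small settles this case.

*Step 2: a family of densities.* From now on $n^\epsilon\le m<n^{5/8}$, and we seek a separation of order $h^2=m^{-2/5}$. Fix an integer $L>30+120/\epsilon$, and consider the functionals
$$\alpha_1=R(f''),\qquad \alpha_k=\int f^k\quad(2\le k\le L),\qquad \tau=R(f''').$$
Their gradients at $\phi$ are multiples of $\phi^{(4)}$, $\phi^{k-1}$ and $\phi^{(6)}$. These functions and the constant function are linearly independent. We can therefore choose smooth compactly supported $\varphi_0,\dots,\varphi_L$, with integral zero, such that $(\alpha,\tau)$ are local coordinates on the family $f=\phi+\sum\theta_j\varphi_j$.

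Restrict to a small compact neighborhood of $\phi$, whose coordinates we denote by $(\alpha^0,\tau^0)$. These densities belong to $\mathcal F_s$. They satisfy the conditions of Lemma 4.2(b) for every $k$, because their increasing transport maps $Q$ equal the identity outside a compact set.

Let $h^{k-1}\gamma_k(t)$ be the $k$th cumulant of $F(t)$, and put $\gamma=(\gamma_2,\dots,\gamma_L)$.

**Lemma 4.4.** *The following hold uniformly over this family.*

*(a) For $2\le k\le L$, $\gamma_k(t)=c_k\alpha_ke^{-t}+O(h^2)$, where $c_k>0$ is a constant. This relation may be differentiated in $t$.*

*(b) There is a polynomial $\Lambda(x,h,\gamma)$ in $x,h,\gamma_2^{-1/2},\gamma_3,\dots,\gamma_L$ such that, for $|x|\le C\sigma\log m$,*
$$P\{F(t)-\mu(t)\le x\}=\Phi\{\Lambda(x,h,\gamma(t))/\sigma\}+O(m^{-L/60}).$$
*Moreover $\Lambda(x,0,\gamma)=\sum_{j=1}^{L-1}\Lambda_jx^j$, where $\Lambda_1=\gamma_2^{-1/2}$, the coefficient $\Lambda_j$ depends only on $\gamma_2,\dots,\gamma_{j+1}$, and $\partial\Lambda_j/\partial\gamma_{j+1}\ne0$.*

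*Step 3: matching the laws.* Outside a negligible event, $T\le t$ if and only if $F(t)\ge0$. Hence, if $\alpha=\alpha^0+O(h^2)$ and $|t-t_\phi|\le\sigma\log m$,
$$P(T\le t)=\Phi\{\rho(t)/\sigma\}+O(m^{-L/60}),\qquad \rho(t)=-\Lambda(-\mu(t),h,\gamma(t)).\tag{4}$$

Consider the Taylor coefficients of $\rho$ at $t_\phi$ of orders $0,\dots,L-1$. By (2) and Lemma 4.4(a), they form a vector
$$\Pi(\alpha,h)+\mathcal E(\alpha,\tau),\qquad |\mathcal E|\le Ch^2.$$
Here $\Pi$ is the smooth function obtained on replacing $\mu$ by $\mu_0$ and $\gamma_k$ by $c_k\alpha_ke^{-t}$. For each $m$, the error $\mathcal E$ is continuous.

The Jacobian of $\Pi(\cdot,0)$ at $\alpha^0$ is triangular and invertible. To see this, note that $\mu_0(t_\phi)=0$ and $\mu_0'(t_\phi)>0$ whenever $\alpha_1=\alpha_1^0$. On that set the coefficient of order zero vanishes, and its derivative in $\alpha_1$ is nonzero. On the same set, Lemma 4.4(b) shows that the coefficient of order $j\ge1$ depends only on $\alpha_2,\dots,\alpha_{j+1}$, with nonzero derivative in $\alpha_{j+1}$. Thus $\Pi(\cdot,h)$ has a Lipschitz local inverse, uniformly for small $h$.

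Fix $\tau^1\ne\tau^0$ close to $\tau^0$. The continuous map
$$\alpha\mapsto\Pi(\cdot,h)^{-1}\{\Pi(\alpha^0,h)+\mathcal E(\alpha^0,\tau^0)-\mathcal E(\alpha,\tau^1)\}$$
sends a ball of radius $Ch^2$ about $\alpha^0$ into itself. By Brouwer's theorem it has a fixed point $\alpha^1$. Let $f_1$ have coordinates $(\alpha^1,\tau^1)$. All $L$ Taylor coefficients then agree under $f_1$ and $\phi$.

The two functions $\rho$ therefore differ by $O\{(\sigma\log m)^L\}$ on the interval in (4). At the ends of that interval, $\rho/\sigma$ is below $-c\log m$ and above $c\log m$, respectively. By (4) and monotonicity, the two distribution functions of $T$ differ by $O(m^{-L/60})$ on the whole line.

*Step 4: total variation.* Both densities have bounded Fisher information for scale. By equivariance, the laws of $T$ and $T+u$ are thus within total variation distance $Cm^{1/2}|u|$. Add to $T$ an independent uniform variable on $[0,d]$, with $d\le1$. The two resulting densities differ pointwise by at most $Cm^{-L/60}/d$, and have negligible mass outside $J+[0,1]$.

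Optimizing over $d$ shows that the two laws of $T$ are within distance $Cm^{1/4-L/120}$. This is $o(1/n)$ by the choice of $L$. The joint laws of the group bandwidths are therefore within distance $o(1)$.

*Step 5: separation.* Under both densities $\mu(t_\phi)=O(h^2)$, and the two vectors $\gamma(t_\phi)$ differ by $O(h^2)$. In this range $\partial_x\Lambda\ge c$ and $\partial_\gamma\Lambda=O(h)$. Since $\rho(t_\phi)$ is the same for both densities, the two values of $\mu(t_\phi)$ differ by $O(h^3)$. Now (2) gives
$$\alpha_1^1-\alpha_1^0=\tfrac34e^{2t_\phi}(\tau^1-\tau^0)h^2+O(h^3).$$
Since $n^{-2/5}=o(h^2)$, (3) shows that the two values of $\log h_{n,0}$ differ by at least $ch^2$. ∎

### Proof of Theorem 2

*Step 1: the densities.* Put
$$\omega=n^{1/(4s-4)},\qquad a=c_0\omega^{-s},\qquad v(x)=\omega^{-1}\cos\omega x,\qquad Q_\theta(x)=x+\theta v(x).$$
For $|\theta|\le a$, let $f_\theta$ be the density of $Q_\theta(\xi_1)$. We take $f_n$ in the theorem to be $f_a$. Dots denote $\theta$-derivatives. Since $f_{-\theta}(x)=f_\theta(-x)$, both $\mu$ and the law $P_\theta$ of $T$ are even in $\theta$.

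Let $y+\beta(y,\theta)$ be the inverse of $y\mapsto y+\theta\cos y$. The function $\beta$ is smooth, and is periodic in $y$. We have
$$f_\theta(x)=\phi\{x+\omega^{-1}\beta(\omega x,\theta)\}\{1+\beta_y(\omega x,\theta)\}.$$
Consequently
$$|\partial_\theta^i\partial_x^jf_\theta|\le C\omega^je^{-x^2/4},\qquad |\partial_\theta^i\log f_\theta|\le C(1+|x|)\quad(i\ge1\text{ in the second bound}).\tag{5}$$
By interpolation, $f_\theta-\phi$ has Sobolev norm of order $s$ at most $Cc_0$. So $f_\theta\in\mathcal F_s$ for small $c_0$, and $\|f_\theta''\|_\infty\le C$.

We have $\mu=-R(K)e^{-t}+h^{-4}\int(V_b*f_\theta)f_\theta$. By (1), (5) and Parseval's identity,
$$|\ddot\mu|\le C\min(\omega^4,h^{-2}\omega^2),\qquad |\partial_\theta^3\mu|\le C\omega^4,\tag{6}$$
and the same bounds hold for $t$-derivatives.

*Step 2: separation.* Take $m=n$, so that $\omega h\le1$ because $s\ge9/4$. At $\theta=0$ we have $\dot f=-(v\phi)'$, whose Fourier transform has modulus at least $c$ for $|u-\omega|\le1$. On that interval $\tilde V(bu)\ge c(h\omega)^4$. Since $\tilde V\ge0$ everywhere,
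$$\ddot\mu|_{\theta=0}=2h^{-4}\int\{(V_b*\dot f)\dot f+(V_b*\phi)\ddot f\}\ge c\omega^4-C.$$
By (6) and evenness, the value of $\mu$ under $f_a$ exceeds its value under $\phi$ by at least $ca^2\omega^4$ throughout $J$. Since $\mu'\le C$, Lemma 4.1 shows that the two values of $\log h_{n,0}$ differ by at least
$$ca^2\omega^4=cc_0^2\,n^{-(s-2)/(2s-2)}.$$

It remains to verify the hypothesis of Lemma 4.3, for every $2\le m\le n$, with
$$\eta=Ca^2r^2=Cc_0^2(m/n)^{1/2},\qquad r=\omega m^{1/4}.\tag{7}$$
The squared Hellinger distances then sum to at most $Cc_0^4$, whatever the group sizes.

*Step 3: groups with $m\le\omega^4$.* By (5), the second $\theta$-derivative of the likelihood of the group, divided by the likelihood, has $L^2$ norm at most $Cm\le Cr^2$. So the even function $\theta\mapsto\int\psi\,dP_\theta$ has second derivative at most $Cr^2N(\psi)$ in absolute value. This proves (7) for these groups.

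*Step 4: groups with $m>\omega^4$.* Now $\omega\le h^{-5/4}$, $r=\omega h^{-5/4}$, and Lemma 4.2(b) applies with $k=2$. We claim that
$$\dot F=O_2(\sigma r),\qquad \ddot F=O_2(\sigma r^2).\tag{8}$$

First consider the means. By (6), $|\ddot\mu|\le Ch^{-2}\omega^2=C\sigma r^2$. By evenness and $a\le\omega^{-9/4}$,
$$|\dot\mu|\le Ca(\omega^4)^{5/8}(h^{-2}\omega^2)^{3/8}\le C\omega h^{-3/4}=C\sigma r.$$

For the centered parts, apply Lemma 4.2(a) to the $\theta$-derivatives of $G(x,y)=g(Q_\theta(x),Q_\theta(y))$. Since $|v^{(j)}|\le h^{-j}$ for $j\le2$, we may take $\lambda=Ch^4$ for $\dot G$ and $\lambda=Ch^3$ for $\ddot G$. Apart from a factor of order $h^6$, their projections are
$$V_b*\dot f+v\,(V_b*f)'\qquad\text{and}\qquad V_b*\ddot f+2v\,(V_b*\dot f)'+v^2(V_b*f)'',$$
where the convolutions are evaluated at $Q_\theta(x)$. By (1) and (5), we may take $\nu=C\omega h^7$ and $\nu=C\omega h^6$, respectively. The centered parts are therefore $O_2(\sigma\omega/h)$ and $O_2(\sigma\omega/h^2)$. This proves (8).

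Implicit differentiation of $F(T^*)=0$ gives, on the support of $\chi$,
$$\dot T^*=-\frac{\dot F}{F'}=O_2(\sigma r),\qquad \ddot T^*=-\frac{\ddot F+2\dot F'\dot T^*+F''(\dot T^*)^2}{F'}=O_2(\sigma r^2).$$
The function $A(\theta)=E\{\chi\psi(T^*)\}$ differs negligibly from $\int\psi\,dP_\theta$, and
$$A''(\theta)=E\big\{\ddot\chi\,\psi(T^*)+(2\dot\chi\dot T^*+\chi\ddot T^*)\psi'(T^*)+\chi(\dot T^*)^2\psi''(T^*)\big\}.$$
The first term is negligible. Lemma 4.2(c), with $j=1$ and $j=2$, bounds the other two by $Cr^2N(\psi)$ plus a negligible term.

Apply Taylor's theorem to $A(\theta)+A(-\theta)-2A(0)$ and use $P_\theta=P_{-\theta}$. This bounds $|\int\psi\,d(P_\theta-P_0)|$ by $Ca^2r^2N(\psi)$ plus a negligible term. Since $m>n^{1/(s-1)}$, that term is less than $\eta^2$ for large $n$. Hence (7) holds. ∎

### Proof of Theorem 3

Let $T^\circ=T$ if $T\in J$, and $T^\circ=t_f$ otherwise. For groups of polynomial size, Lemma 4.1 shows that $T=T^\circ$ in all groups with probability tending to one.

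**Lemma 4.5.** *For fixed $k>0$, uniformly over $\mathcal F_s$, we have $\operatorname{Var}(e^{kT^\circ})=O(h)$ and*
$$Ee^{k(T^\circ-t_f)}=1+\sum_{1\le j<2s-4}a_j(f)h^j+O(h^{2s-4}).$$
*The coefficients are bounded and do not depend on $m$. If $k=4$, then $a_1=0$ whenever that term is present.*

*Part (i).* Apply the lemma with $k=4$ and smoothness $s'$. The average of $e^{4T^\circ}$ over the groups is
$$D^4\{1+O_P(m^{-(2s'-4)/5}+m^{2/5}n^{-1/2})\}.$$
The stated $m$ balances the two terms, and (3) completes the proof.

*Part (iii).* When $m=2$, equivariance gives $\hat b=c_*|X_1-X_2|$ for a known $c_*>0$. From $p\asymp n$ pairs, form
$$\hat R_l=\frac1{2\pi p}\sum_{j=1}^p\int_{-\omega}^\omega u^{2l}\cos(u\hat b_j/c_*)\,du,\qquad \omega=n^{1/(4s+1)},\quad l<s.$$
Its mean is $(2\pi)^{-1}\int_{-\omega}^\omega u^{2l}|\tilde f|^2=R(f^{(l)})+O(\omega^{2l-2s})$. The density of $X_1-X_2$ is bounded, so Parseval's identity bounds its variance by $C\omega^{4l+1}/n$. Its error is therefore $O_P(n^{-(2s-2l)/(4s+1)})$. Substitute $\hat R_2$ for $R(f'')$ in $Dn^{-1/5}$ and use (3).

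*Part (ii).* Let $d$ be the number of integers $j$ with $1\le j<2s-4$. Choose weights with
$$\sum_{i=0}^dw_i=1,\qquad \sum_{i=0}^dw_i2^{-ij/5}=0\quad(1\le j\le d).$$
This is a nonsingular Vandermonde system. Let $m$ be the integer part of a small multiple of $n^{5/(4s-4)}$. From half of the sample, form of the order of $n/m$ groups of each size $2^im$, $0\le i\le d$. Let $\bar D_i$ be the average of $e^T$ over the groups of size $2^im$.

By Lemma 4.5 with $k=1$, the estimator $\hat D=\sum w_i\bar D_i$ satisfies
$$\hat D-D=O_P(m^{-(2s-4)/5}+m^{2/5}n^{-1/2})=O_P(n^{-(s-2)/(2s-2)}).$$
If $s\le6$, take $\hat h=\hat Dn^{-1/5}$ and use the first formula in (3). If $s>6$, split the other half of the sample into pairs, so that $\hat R_3-R(f''')=O_P(n^{-6/25})$. Substituting $\hat D$ and $\hat R_3$ in the second formula in (3) adds a relative error $o_P(n^{-1/2})$. ∎

## 5 Appendix B

We begin with a moment bound. Let $G$ be symmetric, with $|G|\le\lambda$ and $\sup_xE|G(x,X_1)|\le\lambda\beta$. Put $G_1(x)=EG(x,X_1)$ and $S=\sum_{i\ne j}G(X_i,X_j)$. Hoeffding's decomposition is
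$$S-ES=\sum_{i\ne j}\bar G(X_i,X_j)+2(m-1)\sum_i\{G_1(X_i)-EG\},$$
where $\bar G(x,y)=G(x,y)-G_1(x)-G_1(y)+EG$.

The first sum is a martingale with increments $2\sum_{j<i}\bar G(X_i,X_j)$. By Bernstein's inequality conditional on $X_i$, these have $L^q$ norm at most $C\lambda\{(m\beta)^{1/2}+1\}$. Burkholder's inequality for the first sum and Bernstein's for the second give
$$\|S-ES\|_q\le C\big[\lambda(m\beta^{1/2}+m^{1/2})+m^{3/2}\{\operatorname{Var}G_1(X_1)\}^{1/2}\big].\tag{9}$$

**Proof of Lemma 4.1.** Densities in $\mathcal F_s$ are uniformly bounded and Lipschitz, and $R(f)\ge c$. By (1), $\|V_b*f\|_2\le Ch^2$. So (9), with $\lambda=Ch^5$ and $\beta=Ch$, gives $\|\partial_t^j(F-\mu)\|_q\le C\sigma$. The supremum over a compact interval can be taken inside the norm as before. In view of (2), it remains to locate the global minimizers.

Let $\bar b=\min(b,1)$ and $\varrho(b)=(m\bar b)^{-1}+\bar b^4$. The MISE is
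$$M(b)=\frac{R(K)}{mb}+\frac1{2\pi}\int\{1-\tilde K(bu)\}^2|\tilde f(u)|^2du+O(m^{-1}).$$
Since $s>2$, a fixed bounded range of $u$ carries at least half of $R(f'')$. It follows that $M(b)\asymp\varrho(b)$ for all $b>0$. In particular, $h_{m,0}\asymp h$.

Let $\Delta(b)$ be the centered U-statistic with kernel $\Gamma_b(x-y)+f(x)+f(y)$. Then $CV(b)-M(b)-\Delta(b)$ does not depend on $b$. Also $\|\Gamma_b*f+f\|_2\le C(\bar b^2+m^{-1})$. Applying (9) with $\lambda=C/\bar b$ and $\beta=\bar b$ gives
$$\|\Delta(b)\|_q\le C(m^{-1}\bar b^{-1/2}+m^{-3/2}\bar b^{-1}+m^{-1/2}\bar b^2)\le C\sigma\varrho(b).$$
The function $\Delta$ is Lipschitz in $1/b$ with a bounded constant. Fix $A$, and take a union bound over a grid of mesh $1/m$ in $1/b$. Outside a negligible event, $|\Delta(b)|\le M(b)/2$ for all $b\ge m^{-A}$.

With probability $1-O(m^{3-A})$, all spacings of the data exceed $m^{1-A}$. In that case $CV(b)>0$ for $b<m^{-A}$, whereas the minimum of $CV$ is negative. On both events $M(\hat b)\le3M(h)$. This confines $T$ to a compact interval that does not depend on $A$. ∎

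**Proof of Lemma 4.2.** (a) The case of no derivatives is (9). For $j\ge1$, a nonzero entry of $\nabla^jS$ involves one or two distinct coordinates. An entry involving only $\xi_i$ equals $2\sum_{l\ne i}\partial_x^jG(\xi_i,\xi_l)$. Conditioning on $\xi_i$ bounds its $L^q$ norm by $Ch^{-j}\{\lambda(mh)^{1/2}+m\nu\}$. The squares of the entries involving $\xi_i$ and one other coordinate have a sum with $L^{q/2}$ norm at most $Ch^{-2j}\lambda^2mh$. Sum the squares over $i$ and use Minkowski's inequality.

(b) By (1), part (a) applies to $F$ with $\lambda=Ch^5$ and $\nu=Ch^8$. Thus $F-\mu=O_{k+1}(\sigma)$.

We next show that, for each $t$, outside a negligible event,
$$|\nabla F(t)|^2\ge c\sigma^2/h^2.\tag{10}$$
Put $z_{il}=V'\{(X_i-X_l)/b\}$, $w_i=\sum_{l\ne i}z_{il}$ and $W=\sum_iw_i^2$. Direct differentiation gives $|\nabla F|^2\ge ch^8W$.

By (1), $E(z_{12}\mid X_1)=O(h^3)$, while $Ez_{12}^2\ge ch$. Hence $EW\ge cm^2h$ and $\|w_i\|_q\le C(mh)^{1/2}$ for every $q$. Deleting $X_1$ changes $W$ by at most
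$$w_1^2+\big(2\max_i|w_i|+C\big)\sum_{i\ge2}|z_{i1}|,$$
which has $L^q$ norm at most $Cm^{1/20}(mh)^{3/2}$. Burkholder's inequality for the Doob martingale of $W$ then gives $\|W-EW\|_q\le Cm^{-1/20}m^2h$. Since $h^8m^2h=\sigma^2/h^2$, (10) follows.

Consider the inequalities $c\le F'\le C$ and (10), at all points of a grid in $J$ of mesh $m^{-A}$. Add the conditions $F\le-c$ and $F\ge c$ at the left and right ends of $J$. All of these hold outside a negligible event. Let $\chi$ be a product of smooth cutoffs, one for each inequality. Each cutoff equals one on a neighborhood of the set where its inequality holds, and vanishes when the inequality fails by a factor of two.

Each derivative of $F$ is bounded by a power of $m$, so the same is true of $\chi$. If $A$ is large enough, the inequalities hold near the support of $\chi$ for all $t\in J$, with altered constants. In particular $T^*$ is well defined and smooth there.

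For $1\le j\le k+1$, implicit differentiation expresses $\nabla^jT^*$ as a sum of tensor products of derivatives of $F$, divided by powers of $F'$. Each product has $j$ derivatives in $\xi$ in total, and so contains a factor in which $\mu$ has been differentiated away. Hence $\nabla T^*=O_k(\sigma/h)$ on the support of $\chi$, which implies the last assertion.

(c) For either choice of $Z$, on the support of $\chi$ we have $\nabla Z=O_k(\sigma/h)$ and $|\nabla Z|\ge c\sigma/h$. Therefore $U=\nabla Z/|\nabla Z|^2=O_k(h/\sigma)$ there. For a vector field $u$, put $\delta(u)=\xi\cdot u-\operatorname{div}u$. Gaussian integration by parts gives
$$E\{G\psi'(Z)\}=E\{\psi(Z)\,\delta(GU)\}.$$
Meyer's inequality (Nualart, 2006, Proposition 1.5.7) states that, for $1<q<\infty$,
$$\big\|\,|\nabla^l\delta(u)|\,\big\|_q\le C\sum_{i\le l+1}\big\|\,|\nabla^iu|\,\big\|_q,$$
with $C$ independent of the dimension. Thus $\delta(GU)=O_{k-1}(r/\sigma)$. Repeat this step $j$ times. ∎

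**Proof of Lemma 4.3.** Applying the hypothesis to $\psi^2$ gives $N(\psi)\le(\int\psi^2dP_0)^{1/2}+2\eta$. Hence
$$\Big|\int\psi\,d(P_\theta-P_0)\Big|\le\eta\Big(\int\psi^2dP_0\Big)^{1/2}+3\eta^2.$$
By approximation, this holds for all measurable $\psi$ with $|\psi|\le1$. Take $\psi=d(P_\theta-P_0)/d(P_\theta+P_0)$ and put $d=\int\psi^2\,d(P_\theta+P_0)$. Then $d\le\eta d^{1/2}+3\eta^2$, so $d\le6\eta^2$. The squared Hellinger distance is at most $d$. ∎

**Proof of Lemma 4.4.** We use the method of cumulants (Saulis and Statulevičius, 1991) and the normalizing transformation of Cornish and Fisher (1937).

*Cumulants.* Write $F-\mu=\sum_{i\ne j}\bar g(X_i,X_j)+\sum_i\ell(X_i)$, as in Hoeffding's decomposition. On our smooth family, $\|V_b*f\|_\infty\le Ch^4$. Hence
$$|\bar g|+|\ell|\le C/m,\qquad \sup_xE|\bar g(x,X_1)|\le Ch/m,\qquad |\bar g-g|\le Ch^5/m.$$

Expand the $k$th cumulant multilinearly. Regard each factor $\bar g$ as an edge joining its two indices, and each factor $\ell$ as attached to its index. A joint cumulant vanishes unless the graph is connected and every vertex occurs in at least two factors. The number $v$ of vertices is then at most $k$.

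Fix a spanning tree. For any partition of the factors into blocks, the tree edges within a block form a forest. Integrating out leaves bounds the product of the block moments by $(C/m)^kh^{v-1}$. The coefficients in the formula for cumulants in terms of moments have absolute sum at most $k^{2k}$, and at most $m^vk^{2k}$ terms have $v$ vertices. Since $mh>1$,
$$|\gamma_k|\le(Ck)^{4k}\qquad\text{for all }k\ge2,\tag{11}$$
with $C$ independent of $k$.

For fixed $k$, the terms with $v<k$ contribute $O\{(mh)^{-1}\}=O(h^4)$ to $\gamma_k$. If $v=k$, the graph is a cycle, and its joint cumulant equals its moment. There are $2^{k-1}(k-1)!\,m!/(m-k)!$ such terms. Replacing $\bar g$ by $g$ in them changes $\gamma_k$ by $O(h^5)$.

Put $\mathcal I(z)=\int\prod_if(x+z_i)\,dx$. With cyclic indices and $u_k=0$,
$$E\prod_{i=1}^kV_b(X_i-X_{i+1})=b^{-1}\int\prod_{i=1}^kV(u_i-u_{i+1})\,\mathcal I(bu)\,du_1\cdots du_{k-1}.$$
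The last integral is a smooth even function of $b$. Its value at zero is $\alpha_k(2\pi)^{-1}\int\tilde V^k$, which is positive. Since $V$ differs from a fixed kernel by $O(1/m)$, this proves the formula in (a). The same bounds apply to the $t$-derivatives of the kernels, so the formula may be differentiated.

*Edgeworth expansion.* The variable $Y=(F(t)-\mu(t))/\sigma$ has cumulants $\sigma^{k-2}\gamma_k$. Let $M$ be an even integer of order $m^{3/1000}$, and put
$$P_l(z)=\sum_{k=2}^l\sigma^{k-2}\gamma_kz^k/k!.$$
For $|z|\le M^{1/2}$ and $3\le k\le M$, (11) bounds the $k$th term by
$$\{(CM)^4M^{1/2}\sigma^{1/3}\}^k(|z|M^{-1/2})^k\le m^{-k/60}(|z|M^{-1/2})^k.$$
So $|e^{P_M}|\le e^{CM}$ on this disc, and the $j$th Taylor coefficient of $e^{P_M}$ is at most $e^{CM}M^{-j/2}$ in modulus. For $j\le M$, that coefficient equals $EY^j/j!$. Taylor's theorem now gives, for $|u|\le m^{1/1000}$,
$$|Ee^{iuY}-e^{P_M(iu)}|\le3e^{CM}(|u|M^{-1/2})^M.$$
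This is $|u|$ times a negligible quantity.

On the same range, replacing $P_M$ by $P_L$ costs at most $C|u|M^{-1/2}m^{-L/60}$. Expanding $e^{P_L(iu)}$ in powers of $\sigma$ through $\sigma^{L-2}$ costs at most $C\sigma^{L-1}|u|(1+|u|)^Ce^{-\gamma_2u^2/2}$.

For $m^{1/1000}\le|u|\le m^L$, apply Lemma 4.2(c) with $Z=F(t)$, $G=\chi$ and arbitrarily large $j$. It shows that $Ee^{iuY}$ is negligible. By Esseen's smoothing inequality, the distribution function of $Y$ is uniformly within $O(m^{-L/60})$ of its Edgeworth series through order $\sigma^{L-2}$.

*Normal form.* In the variable $x=\sigma y$, the full Edgeworth series is
$$\Psi=\exp\Big\{\sum_{k=3}^Lh^{k-1}\gamma_k(-\partial_x)^k/k!\Big\}\,\Phi\{x/(h\gamma_2)^{1/2}\},$$
viewed as a formal power series in $\gamma_3,\dots,\gamma_L$. Define a formal series $\Lambda$ by $\Psi=\Phi(\Lambda/\sigma)$. Its initial term is $x\gamma_2^{-1/2}$. The identity $\partial\Psi/\partial\gamma_k=h^{k-1}(-\partial_x)^k\Psi/k!$ becomes
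$$\frac{\partial\Lambda}{\partial\gamma_k}=-\frac1{k!}\,(\Lambda\Lambda_x-h\partial_x)^{k-1}\Lambda_x .$$

Give $x$ weight one and $h$ weight two. By induction, the coefficient of $\prod\gamma_k^{n_k}$ in $\Lambda$ is a polynomial in $x$, $h$ and $\gamma_2^{-1/2}$, homogeneous of weight $1+\sum n_k(k-2)$. At $h=0$, the term linear in $\gamma_k$ is $-\gamma_k\gamma_2^{1/2-k}x^{k-1}/k!$.

Retain the terms of weight at most $L-1$. The resulting polynomial has the structure stated in (b). With $x=\sigma y$, the Taylor expansion of $\Phi(\Lambda/\sigma)$ in $\sigma$ agrees with the Edgeworth series through order $\sigma^{L-2}$. For $|y|\le C\log m$, the remainder is $O(\sigma^{L-1}\log^Cm)$. This proves (b). ∎

**Proof of Lemma 4.5.** By (2) and Lemma 4.1, every derivative of $F-\mu_0$ has supremum $O(\sigma)$ in every $L^q$. Here we use $2s-4\ge1/2$. It follows that $\|T^\circ-t_f\|_q=O(\sigma)$, which gives the variance bound.

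Outside a negligible event, $\mu_0+z(F-\mu_0)$ has a unique zero in $J$ for each $z\in[0,1]$. Expand this zero in $z$ by Taylor's theorem and set $z=1$. For any $N$, this writes $e^{k(T^\circ-t_f)}$ as a polynomial in the variables $Y_j=\partial_t^j(F-\mu_0)(t_f)$, plus a remainder of $L^1$ norm $O(\sigma^{N+1})$. The coefficients are bounded and free of $m$, and the constant term is one. Choose $N$ with $\sigma^{N+1}\le h^{2s-4}$.

Call a quantity *expandable* if it is a polynomial in $h$ with bounded coefficients, up to $O(h^{2s-4})$. Sums and products of expandable quantities are expandable. It suffices to show that the mixed moments of the U-statistics appearing in the $Y_j$ are expandable.

Group the terms of such a moment by their graphs. Apart from smooth functions of $1/m=h^5$, each graph contributes a product over its connected components. A component with $v$ vertices and $e$ edges contributes
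$$D^{v-1-e}h^{5e-4v-1}I,\qquad I=\int\prod_{\text{edges }ij}V(u_i-u_j)\,\mathcal I(Dhu)\,du.$$
Here $\mathcal I$ is as in the previous proof, one coordinate of $u$ is fixed at zero, and $V$ stands for any of the kernels in (1).

Up to a constant, $\mathcal I$ is the Fourier transform of $\prod\tilde f(\zeta_i)$ on the hyperplane $\sum\zeta_i=0$. On that hyperplane the two largest $|\zeta_i|$ are comparable. Apply the Cauchy–Schwarz inequality to those two factors, and $\|\tilde f\|_1\le C$ to the others. This bounds the absolute moments of the product up to order $2s$. Hence $I$ is a polynomial in $h$ up to $O(h^{2s})$.

If the component is not a tree, then $5e-4v-1\ge0$, and its contribution is expandable. For a tree, $5e-4v-1\ge-4$, so it is enough to check that $I=O(h^4)$. For a single edge this follows from (1). For a larger tree, integrate out two leaves and apply the Cauchy–Schwarz inequality, with $\|V_b*f\|_2\le Ch^2$ for each leaf. This proves the expansion.

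Finally suppose $s>5/2$, so that the term $a_1h$ is present. Put $y_j=Y_j/\mu_0'(t_f)$. Since $\mu_0''(t_f)=3\mu_0'(t_f)$,
$$T^\circ-t_f=-y_0+y_0y_1-\tfrac32y_0^2+O_{L^q}(\sigma^3).$$
By (2), $Ey_j=o(h)$. In Hoeffding's decomposition of $F$ and $F'$, the linear parts have variance $O(h^{-3}\|V_b*f\|_2^2)=O(h^2)$. The degenerate parts give
$$\operatorname{Var}F(t)=2hR(V)R(f)e^{-t}+o(h),\qquad 2\operatorname{Cov}\{F(t),F'(t)\}=-\operatorname{Var}F(t)+o(h),$$
the second because $2\int u\tilde V\tilde V'=-\int\tilde V^2$. Thus $Ey_0y_1=-\tfrac12Ey_0^2+o(h)$, and
$$Ee^{k(T^\circ-t_f)}=1+\tfrac12k(k-4)Ey_0^2+o(h).$$
For $k=1$ this is the negative bias identified by Bhattacharya and Hart (2016). For $k=4$ the term vanishes. ∎
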